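\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\rank}{rank}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}
\title{The Limiting Kalman Filter Error of Randomly Selected Sensors\\
in Large, Lightly Damped Normal Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Draw $c$ sensors at random, once, and use them for all time to track an $n$-dimensional linear system. We determine the steady state error of the Kalman filter as $c\to\infty$ and $c/n\to0$. We assume that the state matrix is normal, that damping and process noise act mode by mode and are of order $c/n$ per step, and that the pool of sensors is isotropic, spectrally homogeneous and incoherent. First, we find the limiting eigenvalue distribution of the error covariance. We also obtain the mean square error as an explicit scalar formula, for positively damped systems and, under a further bound on the spectral density, for lossless ones. Second, in these two cases we compare with the best choice of $c$ sensors from the pool. Random selection asymptotically loses a factor of at most $\sqrt e$. For lossless systems we find the sharp factor, which is below $1.4$, and the sharp factor in the limit of precise sensors, which is $e/2$. Third, we show that the sampled observability Gramian of a lossless system obeys a mixture of Marchenko--Pastur laws. The assumptions are verified, in stated ranges of $c$, for lattices, regular graphs of large girth, Wigner networks and random sensor bases.
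\end{abstract}

\section{Introduction}
Sampling is the cheapest way to choose sensors. To decide whether it is good enough, a designer needs to know the estimation error that the sample will produce and the error that a careful choice could have produced. This paper computes the first quantity and gives a sharp lower bound on the second, for large oscillatory systems observed by far fewer sensors than they have states.

\subsection{Related work}
Bopardikar \cite{B} showed that $O(\epsilon^{-2}\sum_k\gamma_k\log n)$ sampled sensors reproduce the observability Gramian $W=\sum_kW_k$ within a factor $1\pm\epsilon$, where $\gamma_k=\lambda_{\max}(W^{-1}W_k)$. Each sensor supplies a whole time series, so this number can be much smaller than $n$. That paper examines the Kalman filter by simulation. Its open problems include a theory of the steady state covariance, an analysis for few sensors, and a comparison with the best set of a given size.

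Calle and Bopardikar \cite{CB1,CB2} then proved semidefinite upper and lower bounds on the steady state covariance for general dynamics. These bounds come from concentration of the one-step information matrix, which for a spanning pool requires at least $n$ samples. For general systems, the optimal steady state error cannot be approximated within any constant factor in polynomial time unless P${}={}$NP \cite{YRS}. Convex relaxations give lower bounds on it \cite{LFD}, but do not account for the limited rank of the measurements.

More is known when sensors are redrawn at every step, since the new measurement matrix is then independent of the current covariance \cite{GCHM}. The closest work to ours is that of Vakili and Hassibi \cite{VH}, who derived Stieltjes transform equations for large Riccati recursions with fresh random measurement matrices. Our recursion \eqref{eq:mp} is of their type. With fixed sensors there is no independence across time, and a main step below is to find a substitute for it.

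Our tools include the Marchenko--Pastur equation \cite{MP}, free cumulants \cite{NS}, the matrix Laplace transform \cite{AW}, and time--frequency dimension counting in the manner of Landau \cite{L}. It is known in static settings that random subsets of deterministic frames can have the spectra of random matrices \cite{HZG,MMP,K}. Lemma~\ref{lem:free} is a block version of that phenomenon.

\subsection{Contributions}
We treat the three problems from \cite{B} just mentioned, for the lightly damped normal systems and the sensor pools specified in Section~\ref{sec:problem}.

First, we compute the limiting spectrum of the error covariance. It depends on the network only through its density of frequencies. For a lossless system with flat spectrum, process noise $q_0I$ and a pool satisfying (A1)--(A3) below, the error per state in the limit of precise sensors is
\[
\frac e4\cdot\frac{q_0n}{c}.
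\]

Second, we prove a lower bound for every choice of $c$ sensors from the pool, and show that some pools attain it. In the case above it equals $q_0n/(2c)$. Random selection is therefore an asymptotic constant factor approximation, with no increase in the number of sensors.

Third, we find the limiting spectrum of the sampled Gramian of a lossless system. The proofs of the first and third results rest on the fact that, frequency by frequency, the Gramians of the same random sensors over disjoint time intervals are asymptotically free.

\subsection{Organization of this paper}
The model is set out in Section~\ref{sec:problem} and the results in Section~\ref{sec:main}. Section~\ref{sec:apps} gives networks to which they apply, Section~\ref{sec:num} evaluates the formulas, and Section~\ref{sec:conc} lists what remains open. All proofs are in the appendix.

\section{Problem Formulation and Background}\label{sec:problem}
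We consider a sequence of systems in which $c\to\infty$ and $M:=n/c\to\infty$. Matrices may be complex; real systems are a special case.

\subsection{Model}
The state and the reading of sensor $k\in\{1,\dots,m\}$ obey
\[
x_{t+1}=Ax_t+w_t,\qquad y_t(k)=u_k^*x_t+v_t(k),\qquad \norm{u_k}=1.
\]
The noises are independent, white and Gaussian. The covariance of $w_t$ is $Q$, and $v_t(k)$ has a fixed variance $r>0$. We take
\begin{equation}\label{eq:model}
A=Ue^{-\kappa(U)/M},\qquad Q=q(U)/M,
\end{equation}
where $U$ is unitary and $\kappa\ge0$, $q>0$ are fixed continuous functions on the unit circle. We identify $e^{i\varphi}$ with the frequency $\varphi$. The system is \emph{lossless} if $\kappa\equiv0$. With $c$ sensors it takes $M$ steps to collect $n$ numbers, so \eqref{eq:model} is the scaling in which damping, process noise and measurement noise all matter.

The pool carries probabilities $p_k$ for which it is \emph{isotropic}:
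\begin{equation}\label{eq:iso}
\sum_kp_ku_ku_k^*=I/n.
\end{equation}
The main example is the uniform distribution on the nodes of a network. Conditions \eqref{eq:model} and \eqref{eq:iso} are in force throughout.

\subsection{Spectral assumptions}
For an arc $\Delta$, let $\one_\Delta$ be the corresponding spectral projector of $U$, and put $\nu_{kl}(\Delta)=u_k^*\one_\Delta u_l$. Let $d\nu=a(\varphi)\,d\varphi/2\pi$ be a probability measure, the limiting density of frequencies. The first two assumptions are required for almost every $\varphi$ and all fixed $s<t$, with $\Delta=\varphi+[s,t)/M$.
\begin{itemize}
\item[(A1)] \emph{Homogeneity.} $\max_k|M\nu_{kk}(\Delta)-a(\varphi)(t-s)/2\pi|\to0$.
\item[(A2)] \emph{Incoherence.} If $k,l$ are independent draws from $p$, then $c\,\Prob(M|\nu_{kl}(\Delta)|>\eta)\to0$ for every $\eta>0$.
\end{itemize}
Thus every sensor sees the same spectrum, and in a given narrow band a typical sampled sensor is nearly orthogonal to all the others. A third assumption is needed only for the mean square error of lossless systems.
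\begin{itemize}
\item[(A3)] \emph{Bounded density.} $\max_k\nu_{kk}(\Delta)=O(|\Delta|)$, uniformly over arcs with $|\Delta|\ge1/(M\log^2n)$.
\end{itemize}

\subsection*{Problem Statement}
Let $\bar C$ have the $c$ selected sensors $u_k^*$ as its rows. A sensor selected twice counts as two sensors with independent noise. The steady state covariance $P$ is the increasing limit of
\[
P_0=0,\qquad P_{t+1}=AP_tA^*+Q-AP_t\bar C^*(\bar CP_t\bar C^*+rI)^{-1}\bar CP_tA^*.
\]
If $(A,\bar C)$ is not detectable, then $Y=\lim P_t^{-1}$ is singular, and we assign to $P=Y^{-1}$ the eigenvalue $+\infty$ on its kernel. Let $\OPT$ be the least value of $\Tr P$ over all selections of $c$ sensors from the pool. We wish to determine $\Tr P$ for a random selection and to compare it with $\OPT$.

\section{Randomized Algorithm and Main Results}\label{sec:main}
\subsection{The Algorithm}
We use the one-shot sampling scheme of \cite{B}. Rescaling a reading together with its noise does not affect the filter, so we omit the scale factors.

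\begin{algorithm}[h]
\caption{One-shot selection for filtering}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the pool $(u_k,p_k)$ and the budget $c$.
\STATE Draw $k_1,\dots,k_c$ independently from $p$.
\STATE \textbf{Output:} the matrix $\bar C$ with rows $u_{k_1}^*,\dots,u_{k_c}^*$, to be used at every time step.
\end{algorithmic}
\end{algorithm}

\subsection{Main results: Limiting Error and Comparison with the Optimum}
For scalars $a,q,r>0$ and $\kappa\ge0$, define
\begin{equation}\label{eq:E}
\Err=\min_{s>0}\ \Big(s+\frac ra\Big)\exp\Big(\frac{a(q-2\kappa s)^2}{4qs}\Big)-\frac ra .
\end{equation}
We will show that there is exactly one probability measure $\mu$ on $[0,\infty)$ whose transform $s(\zeta)=\int x(1+\zeta x)^{-1}d\mu(x)$ satisfies
\begin{equation}\label{eq:law}
(r+as)\exp\big(a\zeta(q-q\zeta s-2\kappa s)\big)=r+a\Err\qquad(\zeta>0).
\end{equation}
Its mean is $\Err$. We write $\Err(\varphi)$ and $\mu_\varphi$ when the parameters are $a(\varphi),q(\varphi),\kappa(\varphi)$.

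\begin{theorem}[Error of the randomized selection]\label{thm:main}
Assume (A1) and (A2), and let $\bar C$ be the output of Algorithm~\ref{alg}.
\begin{enumerate}
\item The empirical eigenvalue distribution of $P$ converges weakly, in probability, to $\int\mu_\varphi\,d\nu(\varphi)$.
\item Suppose also that either $\min\kappa>0$, or $\kappa\equiv0$ and (A3) holds. Then, in probability,
\[
\frac1n\Tr P\longrightarrow\int\Err(\varphi)\,d\nu(\varphi).
\]
\end{enumerate}
\end{theorem}

The benchmark is an ideal schedule that measures each mode alone, at equal time intervals. Let $x(t)$ be the unique positive solution of the scalar periodic Riccati equation
\begin{equation}\label{eq:periodic}
\dot x=q-2\kappa x\quad(0\le t\le a),\qquad \frac1{x(0)}=\frac1{x(a)}+\frac ar,
\end{equation}
and put $\Err_0=a^{-1}\int_0^ax(t)\,dt$.

\begin{theorem}[Lower bound for every selection]\label{thm:lower}
Under (A1), $\ \liminf\OPT/n\ge\int\Err_0(\varphi)\,d\nu(\varphi)$.
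\end{theorem}

For $\kappa=0$, let $y\in(0,1)$ solve $(1-y)/y^2=4r/(a^2q)$. The two formulas then become
\begin{equation}\label{eq:lossless}
\Err=\frac{aq}{4y^2}(e^y-1+y),\qquad
\Err_0=\sqrt{\frac{a^2q^2}4+qr},\qquad
\frac{\Err}{\Err_0}=\varrho(y):=\frac{e^y-1+y}{2y\sqrt{1-y+y^2}} .
\end{equation}

\begin{corollary}[Cost of randomization]\label{cor:ratio}
Under the hypotheses of part 2 of Theorem~\ref{thm:main}, with probability tending to one,
\[
\Tr P\le(\sqrt e+o(1))\,\OPT .
\]
For lossless systems, $\sqrt e$ can be replaced by $\varrho_*=\sup_{0<y<1}\varrho(y)<1.4$, and by no smaller constant valid for the whole class. For lossless systems with $r\to0$ after $n\to\infty$, the factor is at most $e/2$, and this too is attained.
\end{corollary}

The last result concerns the Gramian. Put $W_k=\sum_{t<T}(A^*)^tu_ku_k^*A^t$. For a lossless system the pool Gramian is $W=\sum_kp_kW_k=(T/n)I$, and its sampled estimate is $G=c^{-1}\sum_iW_{k_i}$. Let $\mathrm{MP}_\lambda$ be the Marchenko--Pastur law of mean one and variance $\lambda$. It has an atom of mass $(1-1/\lambda)_+$ at zero and is otherwise supported on $[(1-\sqrt\lambda)^2,(1+\sqrt\lambda)^2]$.

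\begin{theorem}[Spectrum of the sampled Gramian]\label{thm:gram}
Assume $\kappa\equiv0$, (A1), (A2) and $cT/n\to\theta\in(0,\infty)$. The empirical eigenvalue distribution of $W^{-1}G$ converges weakly, in probability, to $\int\mathrm{MP}_{a(\varphi)/\theta}\,d\nu(\varphi)$.
\end{theorem}

\begin{remark}
The limit has no atom at zero exactly when $\theta\ge\norm a_\infty$. For $\epsilon\in(0,1)$, it is supported in $[1-\epsilon,1+\epsilon]$ exactly when $\theta\ge\norm a_\infty/(\sqrt{1+\epsilon}-1)^2$. This is the exact sample complexity of the Gramian approximation of \cite{B} for these systems, if $o(n)$ exceptional eigenvalues are allowed.
\end{remark}

\section{Applications: Oscillatory Networks}\label{sec:apps}
In the first three cases below, $U=e^{iH}$ and the sensors are uniformly sampled nodes. On a bipartite graph, a diagonal change of phases makes $iH$ real and skew-symmetric, so the system is a real one.

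\begin{proposition}\label{prop:ex}
Let $c,M\to\infty$. Assumptions (A1) and (A2) hold in each of the following cases, almost surely in the last two.
\begin{enumerate}
\item $H$ is $\beta$ times the adjacency matrix of $(\mathbb Z/\ell\mathbb Z)^d$, where $d\ge2$ and $0<\beta<\pi/2d$ are fixed, and $M=o(\ell)$. If $d\ge3$ and $M\log^2n=o(\ell)$, then (A3) holds too.
\item $H$ is $\beta$ times the adjacency matrix of a $d$-regular graph of girth $\ell$, where $d\ge3$ and $0<\beta<\pi/d$ are fixed, and $M=o(\ell)$.
\item $H$ is a Wigner matrix with subgaussian entries of variance $1/n$, and $c\ge n^\epsilon$ for a fixed $\epsilon>0$. Here (A3) holds too.
\item The normalized eigenvalue counting measure of $U$ satisfies the conditions placed on $\nu_{kk}$ in (A1) and (A3), the pool is a uniformly sampled Haar orthonormal basis of $\mathbb R^n$, and $c\ge\log^3n$. Here (A3) holds too.
\end{enumerate}
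\end{proposition}

\begin{remark}[Incoherence is needed]
Let $U$ be the cyclic shift, with node sensors, $\kappa\equiv0$ and $q$ constant. Then (A1) holds with $a\equiv1$. The error at a node is at least $q/M$ times its distance from the nearest upstream sensor, and for a random selection this distance averages $(1+o(1))M$. The error per state is thus at least $q-o(1)$, whereas $\Err\to eq/4$ as $r\to0$.
\end{remark}

\section{Numerical values}\label{sec:num}
The table evaluates \eqref{eq:lossless}; no simulation is involved. It also lists $\sqrt{qr}$, the prediction obtained by replacing $\bar C^*\bar C$ with its mean. That prediction is too small by an unbounded factor when the sensors are precise.
\begin{center}
\begin{tabular}{l|ccccc}
$4r/(a^2q)$ & $\to0$ & $5/16$ & $2$ & $20$ & $90$\\\hline
Random selection, $\Err/(aq)$ & 0.680 & 0.791 & 1.149 & 2.634 & 5.129\\
Lower bound, $\Err_0/(aq)$ & 0.500 & 0.573 & 0.866 & 2.291 & 4.770\\
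Averaged sensors, $\sqrt{qr}/(aq)$ & 0 & 0.280 & 0.707 & 2.236 & 4.743\\
Ratio $\Err/\Err_0$ & 1.359 & 1.381 & 1.326 & 1.149 & 1.075
\end{tabular}
\end{center}
Numerically, $\varrho_*\approx1.381$.

If $Q=q_0I$, then $q=q_0n/c$. The formula therefore scales as $c^{-1/2}$ when measurement noise dominates and as $c^{-1}$ when it is small. For $c\propto\epsilon^{-2}$, the first regime is linear in $\epsilon$. A linear trend was observed in \cite{B}, although the system simulated there is not normal and our theorem does not apply to it.

\section{Conclusion and Future Directions}\label{sec:conc}
For lightly damped normal systems with an isotropic, homogeneous and incoherent pool, the filtering error of a one-shot random selection is governed by a scalar formula. Under the hypotheses of Corollary~\ref{cor:ratio}, no optimization over the pool improves it by more than a small constant factor.

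Our results are asymptotic and concern the bulk of the spectrum and its mean. Rates of convergence and the largest eigenvalue of $P$ remain open, as do non-normal dynamics and pools whose sensors see different spectra. We have not determined the sharp approximation factor with damping.

\appendix
\section{Proofs}
We write $\norm\cdot_p$ for the Schatten norms and $\tau$ for the normalized trace. A \emph{test function} is a function $f$ on $[0,\infty]$ that is Lipschitz in the variable $x/(1+x)$. For $Y,Y'\succeq0$ put
\[
d(Y,Y')=\norm{(I+Y)^{-1}-(I+Y')^{-1}}_1 .
\]
By Lidskii's inequality, $|\Tr f(Y^{-1})-\Tr f(Y'^{-1})|=O(d(Y,Y'))$.

Fix $\delta>0$ and integers $J\ge1$, $K\ge2$. Set $b=\lfloor\delta M/K\rfloor$, $L=Kb$ and $\delta_n=L/M\to\delta$. Divide time into $J$ blocks of length $L$, with Gramians
\[
G_j=\sum_{t=jL}^{(j+1)L-1}U^{-t}\bar C^*\bar CU^t,\qquad \Tr G_j=\delta_nn .
\]
Divide the circle into $b$ equal arcs, called \emph{windows}. Let $N=N(\varphi)$ be the number of eigenvalues of $U$ in the window containing $\varphi$. By \eqref{eq:iso} and (A1),
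\begin{equation}\label{eq:an}
a_n(\varphi):=bN(\varphi)/n\longrightarrow a(\varphi)
\end{equation}
almost everywhere, and hence in $L^1$ by Scheff\'e's lemma. Call $\varphi$ \emph{regular} if $a(\varphi)>0$ and the assumptions in force hold at $\varphi$.

\subsection{Reduction to a free recursion}
Let $\Psi$ be the Riccati map in information form, so that $\Psi(P_t^{-1})=P_{t+1}^{-1}$. It extends continuously to singular arguments and is monotone. Put $\Gamma=\kappa(U)$ and $Q_L=\sum_{t<L}e^{-2t\Gamma/M}Q$. Let $\Xi(Y;G_0,\dots,G_{J-1})$ be the result of applying, for $j=0,\dots,J-1$, the maps
\begin{equation}\label{eq:split}
Y\longmapsto\big(e^{-\delta_n\Gamma}(Y+G_j/r)^{-1}e^{-\delta_n\Gamma}+Q_L\big)^{-1},
\end{equation}
again extended by continuity.

\begin{lemma}\label{lem:split}
Let $\delta\le1$ and $J\delta\le\theta$. For every $\bar C$, every $Y\succeq0$, and all $G_j',G_j''\succeq0$,
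\begin{align*}
d\big(U^{-JL}\Psi^{JL}(Y)U^{JL},\ \Xi(Y;G)\big)&=O(\sqrt\delta)\sum_j\Tr G_j,\\
d\big(\Xi(Y;G'),\ \Xi(Y;G'')\big)&=O(1)\sum_j\norm{G_j'-G_j''}_1 .
\end{align*}
The constants depend only on $\theta$, $r$, $\max\kappa$ and $\max q$.
\end{lemma}

\begin{proof}
Let $T=JL$. In the frame rotating with $U$, the least squares form of the filter reads
\[
x^*U^{-T}\Psi^T(Y)U^Tx=\min\Big\{x_0^*Yx_0+\sum_{t<T}\big(\norm{\xi_t}^2+r^{-1}\norm{\bar CU^tx_t}^2\big)\Big\},
\]
where $x_{t+1}=e^{-\Gamma/M}x_t+Q^{1/2}\xi_t$ and $x_T=x$. Solve backwards to write $x_t=\Phi_t(x,\xi_0,\dots,\xi_{T-1})$. Then $\norm{\Phi_t}=O(1)$, and $\norm{\Phi_t-\Phi_{jL}}=O(\sqrt\delta)$ for $t$ in block $j$. By Schur complementation, $(I+U^{-T}\Psi^T(Y)U^T)^{-1}$ is the leading block of
\[
(I+\Phi_0^*Y\Phi_0+Z)^{-1},\qquad Z=r^{-1}\sum_t\Phi_t^*U^{-t}\bar C^*\bar CU^t\Phi_t .
\]
Using $Z=r^{-1}\sum_j\Phi_{jL}^*G_j'\Phi_{jL}$ instead gives $(I+\Xi(Y;G'))^{-1}$. By the resolvent identity, the displayed inverse is $1$-Lipschitz in trace norm as a function of $Z\succeq0$. Both estimates follow.
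\end{proof}

Next we decouple the windows. Summing over windows $\Delta$, define
\[
G_j'=b\sum_\Delta\sum_{t=jK}^{(j+1)K-1}U^{-bt}\one_\Delta\bar C^*\bar C\one_\Delta U^{bt}.
\]

\begin{lemma}\label{lem:pinch}
Under (A1) and Algorithm~\ref{alg}, $\ \lim_{K\to\infty}\limsup_n\E\norm{G_j-G_j'}_1/n=0$.
\end{lemma}

\begin{proof}
By conjugation we may take $j=0$. Both matrices have mean $\delta_nI$. Cut each window into $K$ equal cells. Fix $B$, and let $\Omega$ be the union of those windows in which every cell has $\nu_{kk}$-mass at most $B/L$ for all $k$. By (A1) and \eqref{eq:an}, $\rank\one_{\Omega^c}\le n(\nu\{a\ge B\}+o(1))$. For $Z\succeq0$,
\[
\norm{Z-\one_\Omega Z\one_\Omega}_1\le2\sqrt{\Tr Z\cdot\Tr\one_{\Omega^c}Z}.
\]
Since $B$ is arbitrary, it suffices to treat $\one_\Omega(G_0-G_0')\one_\Omega$.

This is a sum of $c$ independent centered matrices. Let $D_h(x)=\sum_{t<h}e^{itx}$, so that $D_L(x)=D_K(bx)D_b(x)$. The squared Frobenius norm of the summand for sensor $k$ is the integral over $\Omega^2$, against $\nu_{kk}\otimes\nu_{kk}$, of the squared modulus of
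\[
D_K(bx)\big(D_b(x)-b\,\one\{\text{same window}\}\big),
\]
where $x$ is the difference of the two frequencies. Consider pairs of cells that are $h$ cells apart.
\begin{itemize}
\item In different windows there are $O(b\min(h,K))$ such pairs, and the kernel is $O(L/h)$.
\item In a common window, with $h\le K/2$, there are $O(bK)$ pairs. The kernel is $O(b)$, because $|D_b(x)-b|\le b^2|x|$.
\item In a common window, with $h>K/2$, there are $O(b(K-h))$ pairs, and the kernel is $O(L/(K-h))$.
\end{itemize}
Each pair has mass at most $(B/L)^2$, so the integral is $O(B^2b\log K)$. The expected squared Frobenius norm of the sum is therefore $O(n\delta B^2K^{-1}\log K)$. Now use $\norm\cdot_1\le\sqrt n\norm\cdot_2$.
\end{proof}

Recall that freely independent free Poisson elements of rate $\delta/a$ and jump size $a$ are characterized by their free cumulants: the pure cumulant of order $h$ is $\delta a^{h-1}$, and mixed cumulants vanish \cite{NS}.

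\begin{lemma}\label{lem:free}
Assume (A1) and (A2), and let $\varphi$ be regular, with $a=a(\varphi)$. The restrictions of $G_0',\dots,G_{J-1}'$ to the window containing $\varphi$ converge, in expected joint moments, to freely independent free Poisson elements of rate $\delta/a$ and jump size $a$.
\end{lemma}

\begin{proof}
Call the window $\Delta$. By \eqref{eq:an}, $N/c\to aK/\delta$. Let $X_i$ be the $N\times JK$ matrix with columns $\sqrt b\,U^{-bt}\one_\Delta u_{k_i}$, $0\le t<JK$, and let $X_i^j$ be its $j$th group of $K$ columns. The restriction of $G_j'$ is $\sum_iX_i^jX_i^{j*}$.

The entries of $X_i^*X_l$ are $b\int_\Delta e^{ib(t-t')\psi}\,d\nu_{k_ik_l}(\psi)$. Approximate the integrand by step functions on a fixed fine grid in the variable $M(\psi-\varphi)$, and use $|\nu_{kl}|\le(\nu_{kk}+\nu_{ll})/2$. Then \eqref{eq:iso}, (A1) and (A2) give
\begin{equation}\label{eq:three}
c\,\E X_1^jX_1^{j*}=\delta_nI,\qquad X_1^*X_1=aI+o(1)\ \text{uniformly},\qquad
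\Prob(\norm{X_1^*X_2}>\eta)=o(1/c)
\end{equation}
for every $\eta>0$.

Say that a deterministic sequence $Z$ of $N\times N$ matrices has \emph{value} $z$ if $\norm Z=O(1)$ and $\norm{Z-zI}_1=o(c)$. Values multiply under products. Put $Z'=Z-zI$. The first relation in \eqref{eq:three} and the singular value decomposition of $Z'$ give
\[
\E\norm{X_1^*Z'X_1}=O(\norm{Z'}_1/c),\qquad \E\norm{X_1^*Z'X_2}_2^2=O(\norm{Z'}_2^2/c^2).
\]
Consequently,
\begin{equation}\label{eq:Z}
\begin{gathered}
\E\norm{X_1^*ZX_1-azI}=o(1),\qquad \Prob(\norm{X_1^*ZX_2}>\eta)=o(1/c),\\
\E\big[\norm{X_1^*ZX_2}^2\mid X_i\big]=O(1/c)\quad(i=1,2).
\end{gathered}
\end{equation}

Let $\pi$ be a partition of $\{1,\dots,h\}$ with $V$ blocks, and let $\pi(l)$ be the number of the block containing $l$. Given indices $j_l$ and matrices $Z_l$ with values $z_l$, set
\[
S_\pi=c^V\,\E[R_1Z_1R_2\cdots Z_{h-1}R_h],\qquad R_l=X_{\pi(l)}^{j_l}X_{\pi(l)}^{j_l*}.
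\]
We claim that $S_\pi$ has value $\delta^Va^{h-V}\prod z_l$ if $\pi$ is noncrossing and $j_l$ is constant on each block, and value zero otherwise. Expanding a product of the $G_j'$ according to which sample indices coincide, the claim yields the moment--cumulant formula, and hence the lemma.

We use induction on $h$. Suppose that a proper subinterval of $\{1,\dots,h\}$ is a union of blocks. Its factor is independent of the others, so we replace it by its expectation and apply the induction hypothesis twice. If $V=1$, the claim follows from \eqref{eq:three} and the first estimate in \eqref{eq:Z}.

In the remaining case $V\ge2$ and there is no such subinterval, so $\pi$ is crossing. Consider the multigraph traced on the blocks by the closed walk $\pi(1),\dots,\pi(h),\pi(1)$. Every cut is crossed a positive even number of times. Exactly two crossings would produce a subinterval of the excluded kind. So every cut has at least four edges, and every partition of the vertices into $g\ge2$ classes is crossed by at least $2g$ edges.

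The Tutte--Nash-Williams theorem \cite{T,NW} says that a multigraph has two edge-disjoint spanning trees if every such partition is crossed by at least $2(g-1)$ edges. Hence there are two such trees $\mathcal T_1,\mathcal T_2$ that avoid both the closing edge and one other chosen non-loop edge $e_1$.

Give the $l$th edge the weight $\omega=\norm{X_{\pi(l)}^*Z_lX_{\pi(l+1)}}$, which is $O(1)$. Integrating out leaves with \eqref{eq:Z} gives $\E\prod_{e\in\mathcal T_i}\omega_e^2=O(c^{1-V})$. For unit vectors $x,y$, attach the factor $\norm{y^*X_{\pi(1)}}$ to one tree and $\norm{X_{\pi(h)}^*x}$ to the other. Each second moment gains a factor $O(1/c)$, so Cauchy--Schwarz gives $|y^*S_\pi x|=O(1)$.

For the trace norm, let $e_2\in\mathcal T_1$ lie on the cycle created by $e_1$. On the event $\omega_{e_1}>\eta$, discard $\omega_{e_2}$ and integrate out the leaves of the tree $\mathcal T_1-e_2+e_1$ until only $e_1$ remains. This gives
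\[
\E\Big[\omega_{e_1}^2\prod_{e\in\mathcal T_1}\omega_e^2\Big]\le O(\eta^2c^{1-V})+O(c^{2-V})\Prob(\omega_{e_1}>\eta).
\]
As $\eta$ is arbitrary, the left side is $o(c^{1-V})$. The product defining $S_\pi$ has rank at most $K$, so Cauchy--Schwarz now gives $\norm{S_\pi}_1=o(c)$. Thus $S_\pi$ has value zero.
\end{proof}

\subsection{Solution of the free recursion}
Fix scalars $a,q,r,\kappa$. The free version of \eqref{eq:split} acts on the law of a variable $x\in[0,\infty]$ in two stages. First, a freely independent free Poisson element of rate $\delta/a$ and jump size $a/r$ is added to $1/x$. By the Marchenko--Pastur equation \cite{MP}, the transform $s(\zeta)=\int(\zeta+1/x)^{-1}d\mu$ is replaced by $s_+$, where
\begin{equation}\label{eq:mp}
s_+(\zeta)=s\Big(\zeta+\frac{\delta}{r+as_+(\zeta)}\Big).
\end{equation}
Second, $x$ follows the flow $\dot x=q-2\kappa x$ for time $\delta$. Let $\mu_j^-$ and $\mu_j^+$ be the laws after $j$ steps, starting from $x=0$ and $x=\infty$ respectively.

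\begin{lemma}\label{lem:scalar}
Equation \eqref{eq:law} has exactly one solution $\mu$, and its mean is $\Err$. If $\delta\to0$ and $J\delta\to\infty$, then $\mu_J^\pm\to\mu$ weakly.
\end{lemma}

\begin{proof}
\emph{Stationarity.} Both stages preserve stochastic order. For the first stage, realize two ordered laws by ordered operators and add the same free element to each. Hence $\mu_j^-$ increases, $\mu_j^+$ decreases, and $\mu_j^-\le\mu_j^+$.

For each sign there is a $j$ with $1\le j<J$ at which the mean of $x/(1+x)$ changes by at most $1/(J-1)=o(\delta)$ in one step. Since the laws are ordered, the mean of every test function then changes by $o(\delta)$. The laws $\mu_J^\pm$ lie between these two almost stationary laws. It therefore suffices to identify their subsequential limits $\mu$ on $[0,\infty]$.

For fixed $\zeta>0$, expand both stages to first order in $\delta$. The remainders are $O(\delta^2)$ uniformly in the law, and we obtain
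\begin{equation}\label{eq:stat}
\frac{s'(\zeta)}{r+as(\zeta)}+\int\frac{q-2\kappa x}{(1+\zeta x)^2}\,d\mu(x)=0 .
\end{equation}
Put $w=\zeta s\in[0,1]$. Then $w'=\int x(1+\zeta x)^{-2}d\mu$ and $(\zeta(1-w))'=\int(1+\zeta x)^{-2}d\mu$. So
\begin{equation}\label{eq:int}
\log(r+as)+aq\zeta(1-w)-2a\kappa w\quad\text{is constant in }\zeta .
\end{equation}
Letting $\zeta\to0$ shows that $\mu$ has a finite mean $\bar x$, and that the constant is $\log(r+a\bar x)$. Letting $\zeta\to\infty$ shows that $\mu$ has no atom at zero. Thus $s'<0$, and $(s,w)$ runs from $(\bar x,0)$ to $(0,1)$. Letting $\zeta\to0$ in \eqref{eq:stat} gives $q-2\kappa\bar x>0$.

\emph{The mean.} By \eqref{eq:int}, the curve $(s,w)$ lies in a level set of
\[
F(s,w)=\log(r+as)+a\big(qw(1-w)/s-2\kappa w\big).
\]
The derivative $\partial_wF=a(q(1-2w)-2\kappa s)/s$ is positive at the start of the curve and negative at its end. It therefore vanishes at some point of the curve. Since $F$ is constant along the curve and $s'\ne0$, the derivative $\partial_sF$ vanishes there too. At that point, $s$ is a critical point of
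\[
\max_{w\in\mathbb R}F(s,w)=\log(r+as)+\frac{a(q-2\kappa s)^2}{4qs}.
\]
The derivative of this function has the sign of
\begin{equation}\label{eq:crit}
\frac{s^2}{r+as}+\frac{\kappa^2s^2}q-\frac q4,
\end{equation}
which is strictly increasing in $s$. So the critical point is the global minimum, and $\bar x=\Err$.

\emph{Uniqueness.} Now \eqref{eq:int} is \eqref{eq:law}, which proves existence. Any solution has $s(0+)=\Err$. The implicit function theorem then determines $s(\zeta)$ for small $\zeta$, and analyticity determines $\mu$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:gram}}
\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Since $Y=P^{-1}$ is a fixed point of $\Psi$ and $0\preceq Y\preceq Q^{-1}$,
\begin{equation}\label{eq:sandwich}
\Psi^{JL}(0)\preceq Y\preceq\Psi^{JL}(Q^{-1}).
\end{equation}
Let $f$ be an increasing test function. Put $P^+=\Xi(0;G')^{-1}$ and $P^-=\Xi(Q^{-1};G')^{-1}$. Both are block diagonal over the windows.

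Consider the window of a regular $\varphi$. By Lemma~\ref{lem:free}, truncating the eigenvalues of $G_j'$ at a large constant changes it by $o(N)$ in expected trace norm and preserves the limiting joint moments. By Lemma~\ref{lem:split}, the truncation does not affect the limit of $\E\tau f(P^\pm)$. On this window $\Gamma$ and $Q_L$ converge in norm to scalars, and the first step from $Q^{-1}$ gives the covariance $Q_L+O(1/M)$. For bounded arguments and scalar coefficients, \eqref{eq:split} is a uniform limit of polynomials in $Y+G_j'/r$. Lemma~\ref{lem:free} thus gives $\E\tau f(P^\pm)\to\int f\,d\mu_{J,\varphi}^\pm$ on this window.

Summing over windows with \eqref{eq:an}, we get
\[
\frac1n\E\Tr f(P^\pm)\longrightarrow\iint f\,d\mu_{J,\varphi}^\pm\,d\nu(\varphi).
\]
Changing one sample changes each $G_j'$ by at most $2L$ in trace norm. By Lemma~\ref{lem:split}, it changes $n^{-1}\Tr f(P^\pm)$ by $O(1/c)$. The Efron--Stein inequality gives variance $O(1/c)$, so the convergence also holds in probability.

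Now combine \eqref{eq:sandwich} with Lemmas~\ref{lem:split} and~\ref{lem:pinch}, and let $K\to\infty$. With $\theta=J\delta$, the quantity $n^{-1}\Tr f(P)$ lies asymptotically between the two limits above, up to an error $O_\theta(\sqrt\delta)$. Let $\theta\to\infty$, with $\delta\to0$ fast enough that this error vanishes. Lemma~\ref{lem:scalar} and dominated convergence finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
If $\min\kappa>0$, then $P\preceq\sum_tA^tQ(A^*)^t=O(1)$, and part 1 suffices. Suppose instead that $\kappa\equiv0$ and (A3) holds. We prove uniform integrability.

For $1\le\theta\le\log^2n$, put $T=\lfloor\theta M\rfloor$, $S_t=\sum_{h\le t}U^{-h}\bar C^*\bar CU^h$ and $S=S_{T-1}$. The large sieve \cite{M} gives
\[
\int\Big|\sum_{t<T}z_te^{it\psi}\Big|^2d\nu_{kk}(\psi)\le O(T)\sup_{|\Delta|=1/T}\nu_{kk}(\Delta)\sum_t|z_t|^2 .
\]
So by (A3), each sensor contributes to $S$ a positive semidefinite matrix of norm at most a constant $B$. Also $\E S=(T/M)I$. Apply the Golden--Thompson inequality one summand at a time, as in \cite{AW}, with $e^{-x}\le1-x/2$ and $e^x\le1+2x$ on $[0,1]$. This yields
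\[
\E\Tr e^{-S/B}\le ne^{-\theta/4B},\qquad \E\Tr e^{S/B}\le ne^{2\theta/B}.
\]
Let $\Pi$ be the spectral projector of $S$ for $[\theta/8,\infty)$. It follows that $\E\rank(I-\Pi)\le ne^{-\theta/8B}$ and $\E\norm S_8^8=O(n\theta^8)$.

Estimate $\Pi U^{-T}x_T$ by $\Pi S^{-1}\sum_{t<T}U^{-t}\bar C^*y_t$, the inverse being taken on the range of $\Pi$. The error does not depend on $x_0$, and its covariance is
\[
\Sigma=\Pi S^{-1}\Big(rS+\sum_{t<T}S_tQS_t\Big)S^{-1}\Pi .
\]
Since $0\preceq S_t\preceq S$, we have $\norm\Sigma_4=O(n^{1/4}+\norm S_8^2/\theta)$. Hence $\E\norm\Sigma_4^4=O(n\theta^4)$.

Let $\mathcal A$ be the event that $\Pi=I$ when $\theta=\log^2n$. Its probability tends to one. On $\mathcal A$, optimality of the Kalman filter shows that $P$ is finite and that $\Pi U^{-T}PU^T\Pi\preceq\Sigma$ for every $\theta$. By interlacing,
\[
\E\big[\one_{\mathcal A}\,\#\{i:\lambda_i(P)>\theta^2\}\big]\le ne^{-\theta/8B}+\theta^{-8}\E\norm\Sigma_4^4=O(n\theta^{-4}).
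\]
For $\theta=\log^2n$, the eigenvalues above $\theta^2$ sum on $\mathcal A$ to at most $\theta^{-6}\norm\Sigma_4^4$, which has mean $o(n)$. Thus $\E[\one_{\mathcal A}\Tr(P-x)_+]=O(n/x)+o(n)$ for each $x\ge1$. Together with part 1, this proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gram}]
Take $J=1$ and $\delta=\theta$. Since $T-L=o(M)$, we have $\norm{W^{-1}G-G_0/\theta}_1=o(n)$. A free Poisson element of rate $\theta/a$ and jump size $a/\theta$ has law $\mathrm{MP}_{a/\theta}$. Apply Lemmas~\ref{lem:pinch} and~\ref{lem:free}, then \eqref{eq:an} and the Efron--Stein inequality as above.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Fix any sequence of selections, a small $\delta$, and $K=\lceil1/\delta\rceil$. Let $P_\Delta$ be the steady state covariance of the subsystem formed by the modes in window $\Delta$, with output matrix $\bar C\one_\Delta$. Modes in different windows are independent. Revealing all modes outside $\Delta$ can only reduce the error inside it, so
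\begin{equation}\label{eq:genie}
\Tr P\ge\sum_\Delta\Tr P_\Delta .
\end{equation}
Fix a regular $\varphi$, with window $\Delta$ and parameters $a,q,\kappa$. We will prove
\begin{equation}\label{eq:goal}
\liminf_n\tau(P_\Delta)\ge\Err_0(\varphi)-O_\varphi(\sqrt\delta).
\end{equation}
The theorem then follows from \eqref{eq:genie}, \eqref{eq:an} and Fatou's lemma, applied first in $n$ and then in $\delta$. We may assume that $P_\Delta$ is finite.

\emph{The information gained in one block.} By (A1), the block Gramian $\one_\Delta G_0\one_\Delta$ has trace $(\delta+o(1))N$. By the discrete Fourier transform, a sensor $u$ contributes $\sum_\psi g_\psi g_\psi^*$ to it. Here $\psi$ ranges over the $L$ multiples of $2\pi/L$, and
\[
g_\psi=L^{-1/2}\sum_{t<L}e^{i\psi t}U^{-t}\one_\Delta u .
\]
Keep only those $\psi$ within $2\pi\sqrt K/L$ of $\Delta$, and call the total over all sensors $G^\flat$. Since $|D_L(x)|\le\pi/|x|$ for $|x|\le\pi$, we have discarded a fraction $O(K^{-1/2})$ of the trace. At most $K+O(\sqrt K)$ vectors per sensor remain. For large $n$, therefore,
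\begin{equation}\label{eq:budget}
\Tr G^\flat\le N\big(\delta+O(\delta^{3/2})\big),\qquad \rank G^\flat\le N\big(\delta/a+O(\delta^{3/2})\big).
\end{equation}

\emph{A test function.} Let $x_0=x(0)<x_1=x(a)$ be as in \eqref{eq:periodic}, and put $v(x)=q-2\kappa x$. On $(0,q/2\kappa)$, which contains $[x_0,x_1]$, the function $v(x)/x^2$ is positive, decreasing and convex. So there are $\alpha$ and $\beta>0$ for which the concave function
\[
h(x)=\alpha-x-\beta v(x)/x^2
\]
vanishes at $x_0$ and $x_1$. It is nonnegative between these points and nonpositive on the rest of that interval. Define an increasing test function $f$ by
\[
f'(x)=\frac{\alpha-x}{v(x)}\quad(0\le x\le x_1),\qquad f'(x)=\frac\beta{x^2}\quad(x\ge x_1).
\]
Then
\begin{equation}\label{eq:cert}
vf'\ge\alpha-x\ \text{ on }[0,q/2\kappa),\qquad f'\le\frac\beta{x^2}+\frac hv\,\one_{[x_0,x_1]}\ \text{ on }(0,\infty).
\end{equation}
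Substituting $dt=dx/v$ and using \eqref{eq:periodic} gives
\begin{equation}\label{eq:orbit}
\frac1a\int_{x_0}^{x_1}\frac hv\,dx=\alpha-\Err_0-\frac\beta r .
\end{equation}

\emph{The balance.} Put $P'=(P_\Delta^{-1}+G^\flat/r)^{-1}\preceq P_\Delta$. Let $z(x)$ be the number of eigenvalues of $P_\Delta$ above $x$, minus the same number for $P'$. Then $0\le z\le\rank G^\flat$ by interlacing, and $\int_0^\infty z(x)x^{-2}dx=\Tr G^\flat/r$. By \eqref{eq:budget}--\eqref{eq:orbit},
\[
\tau f(P_\Delta)-\tau f(P')=\frac1N\int f'z\,dx\le\delta(\alpha-\Err_0)+O(\delta^{3/2}).
\]
On the other hand, $P_\Delta^{-1}$ is a fixed point of the Riccati map of the subsystem. Apply Lemma~\ref{lem:split} with $J=1$, replace the block Gramian by $G^\flat$, and expand the time update to first order. For large $n$,
\[
\tau f(P_\Delta)-\tau f(P')=\delta\,\tau\big((vf')(P')\big)+O(\delta^{3/2})\ge\delta\big(\alpha-\tau(P_\Delta)\big)-O(\delta^{3/2}).
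\]
The last step uses \eqref{eq:cert}. When $\kappa>0$ it also uses $P'\preceq(q/2\kappa+o(1))I$, which holds even without measurements. Comparing the two displays gives \eqref{eq:goal}. \qed

\subsection{Proof of Corollary~\ref{cor:ratio}}
By Theorems~\ref{thm:main} and~\ref{thm:lower}, the upper bounds follow from pointwise bounds on $\Err/\Err_0$.

\emph{General damping.} Put $q_e=q-2\kappa\Err_0$. By \eqref{eq:periodic}, $x_1-x_0=aq_e$ and $x_0x_1=rq_e$. The function $x(t)$ is concave, so
\begin{equation}\label{eq:mid}
\Err_0\ge\frac{x_0+x_1}2=\sqrt{\frac{a^2q_e^2}4+rq_e},
\end{equation}
with equality if $\kappa=0$. Hence $z:=aq_e/(2\Err_0)$ lies in $(0,1)$, and $r/a\le\Err_0(1-z^2)/(2z)$.

Let $t=(1+\sqrt{q_e/q})/2\in[1/2,1]$, and take $s=\Err_0/(2t)$ in \eqref{eq:E}. Then $(q-2\kappa s)^2=qq_e$, and the exponent equals $zt$. Since $e^{zt}-1\le z(e^t-1)$,
\[
\frac{\Err}{\Err_0}\le\frac1{2t}+(e^t-1)\Big(\frac z{2t}+\frac{1-z^2}2\Big).
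\]
The right side is convex in $t$. At $t=1/2$ it is at most $\sqrt e$. At $t=1$ it is at most $\frac12+\frac58(e-1)<\sqrt e$.

\emph{Lossless systems.} Substituting $s=aq/(4y)$ in \eqref{eq:crit} and \eqref{eq:E}, and using \eqref{eq:mid}, gives \eqref{eq:lossless}. On $(0,1]$, the exponential series yields
\[
\Big(\frac{e^y-1+y}{2y}\Big)^2\le(1+0.25y+0.11y^2)^2\le1+0.5y+0.35y^2<1.96(1-y+y^2).
\]
The last inequality holds because $0.96-2.46y+1.61y^2$ has negative discriminant. Thus $\varrho_*<1.4$. As $r\to0$, we have $\Err\to eaq/4$ and $\Err_0\to aq/2$. Since (A3) makes $a$ bounded, the ratio of their integrals tends to $e/2$.

\emph{Sharpness.} Let $U$ be the cyclic shift on $n=c^2$ nodes, with $q$ constant, so that $M=c$ and $a\equiv1$. Form the pool from a Haar basis, with total probability $1-1/n$, and the node sensors, with total probability $1/n$. By Proposition~\ref{prop:ex}, the Haar basis can be chosen to satisfy (A1)--(A3). The node sensors satisfy (A1) and (A3), and their probability is too small to affect (A2).

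Select every $M$th node. In the rotating frame the coordinates are then independent, and each is measured once every $M$ steps. So $\Tr P/n\to\Err_0$ for this selection, and $\OPT/n\to\Err_0$ by Theorem~\ref{thm:lower}. For Algorithm~\ref{alg}, it follows that $\Tr P/\OPT\to\varrho(y)$. As $r$ varies, $y$ takes every value in $(0,1)$. \qed

\subsection{Proof of Proposition~\ref{prop:ex}}
\emph{Cases 1 and 2.} Let $\rho_x$ be the density of the spectral measure of $H$ between two vertices at displacement $x$ in the infinite lattice or tree. Then $|\rho_x|\le\rho_0$. Outside a finite set, $\rho_0$ is continuous and $\rho_x\to0$ locally uniformly as $|x|\to\infty$. The reasons are as follows.
\begin{itemize}
\item On the tree, the formula for spherical functions gives $|\rho_x|\le(1+|x|)(d-1)^{-|x|/2}\rho_0$.
\item On $\mathbb Z^2$, the curve $\cos\psi_1+\cos\psi_2=E$ has curvature
\[
|E|(1-\cos\psi_1\cos\psi_2)(\sin^2\psi_1+\sin^2\psi_2)^{-3/2},
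\]
which is positive for $0<|E|<2$. Stationary phase applies.
\item On $\mathbb Z^d$ with $d\ge3$, the Fourier transform of $\rho_x$ has modulus $\prod_j|J_{x_j}(2\beta t)|$. The Bessel bounds $|J_h|\le1$ and $|J_h(t)|=O(|t^2-h^2|^{-1/4})$ \cite[\S8.5, \S13.74]{W} give $\norm{J_h}_{L^3}=O((1+|h|)^{-1/6})$. By H\"older's inequality, $\norm{\rho_x}_\infty=O((1+|x|)^{-1/6})$.
\end{itemize}

The moments of $\nu_{kl}$ of order below $\ell/4$ agree with those of the corresponding $\rho_x$. They vanish if $k$ and $l$ are more than $\ell/4$ apart. By Taylor's theorem, the Fourier transforms agree within $e^{-\Omega(\ell)}$ for $|t|=o(\ell)$. An interval indicator lies between two band-limited functions with quadratic decay and arbitrarily small $L^1$ distance \cite{M}. Rescaling these functions by $M$ proves (A1), with $a=2\pi\rho_0$.

The same comparison gives $M|\nu_{kl}(\Delta)|\le\eta$ for large $n$, unless $k$ and $l$ are within a bounded distance that depends on $\eta$. That event has probability $O(1/n)=o(1/c)$, which proves (A2). For $d\ge3$ the density $\rho_0$ is bounded, and a band-limited majorant at scale $1/(M\log^2n)$ proves (A3).

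\emph{Case 3.} Almost surely $\norm H\to2$. The local semicircle law \cite{EYY} states that, almost surely,
\[
\max_{k,l}\big|(H-z)^{-1}_{kl}-\delta_{kl}\,m_{\rm sc}(z)\big|\to0,
\]
uniformly for $|\operatorname{Re}z|\le5$ and $n^{-1+\epsilon/2}\le\operatorname{Im}z\le10$. Here $m_{\rm sc}$ is the Stieltjes transform of the semicircle law. Take $z=\varphi+\zeta/M$ with $\operatorname{Im}\zeta>0$. The Poisson transforms of the rescaled spectral measures converge to a constant, which gives (A1). Polarization gives $M\nu_{kl}(\Delta)\to0$ uniformly over $k\ne l$, and hence (A2). Taking $\operatorname{Im}z=1/(M\log^2n)$ gives (A3).

\emph{Case 4.} Arcs define $O(n^2)$ distinct spectral projectors. Concentration of Lipschitz functions on the special orthogonal group and a union bound give, almost surely,
\[
\norm{\one_\Delta(u_k+zu_l)}=\sqrt{(1+|z|^2)\rank(\one_\Delta)/n}+O\big(\sqrt{(\log n)/n}\big)
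\]
for all arcs $\Delta$, all $k\ne l$ and all $z\in\{0,\pm1,\pm i\}$. Since $c\ge\log^3n$, taking $z=0$ gives (A1) and (A3), and polarization gives (A2). \qed

\begin{thebibliography}{99}\small
\bibitem{AW} R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. \emph{IEEE Trans. Inform. Theory} 48, 2002.
\bibitem{B} S. D. Bopardikar. Sensor selection via randomized sampling. arXiv:1712.06511.
\bibitem{CB1} C. I. Calle and S. D. Bopardikar. Probabilistic performance bounds for randomized sensor selection in Kalman filtering. arXiv:2103.11182.
\bibitem{CB2} C. I. Calle and S. D. Bopardikar. A concentration-based approach for optimizing the estimation performance in stochastic sensor selection, arXiv:2303.07903; Matrix concentration inequalities for sensor selection, arXiv:2403.06032.
\bibitem{EYY} L. Erd\H{o}s, H.-T. Yau and J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. \emph{Adv. Math.} 229, 2012.
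\bibitem{GCHM} V. Gupta, T. H. Chung, B. Hassibi and R. M. Murray. On a stochastic sensor selection algorithm with applications in sensor scheduling and sensor coverage. \emph{Automatica} 42, 2006.
\bibitem{HZG} M. Haikin, R. Zamir and M. Gavish. Random subsets of structured deterministic frames have MANOVA spectra. \emph{Proc. Natl. Acad. Sci. USA} 114, 2017.
\bibitem{K} D. Kunisky. Generic MANOVA limit theorems for products of projections. Preprint, 2023.
\bibitem{L} H. J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. \emph{Acta Math.} 117, 1967.
\bibitem{LFD} J. Le Ny, E. Feron and M. A. Dahleh. Scheduling continuous-time Kalman filters. \emph{IEEE Trans. Automat. Control} 56, 2011.
\bibitem{MMP} M. Magsino, D. G. Mixon and H. Parshall. Kesten--McKay law for random subensembles of Paley equiangular tight frames. \emph{Constr. Approx.} 53, 2021.
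\bibitem{MP} V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR-Sb.} 1, 1967.
\bibitem{M} H. L. Montgomery. The analytic principle of the large sieve. \emph{Bull. Amer. Math. Soc.} 84, 1978.
\bibitem{NW} C. St.\ J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. \emph{J. London Math. Soc.} 36, 1961.
\bibitem{NS} A. Nica and R. Speicher. \emph{Lectures on the Combinatorics of Free Probability}. Cambridge University Press, 2006.
\bibitem{T} W. T. Tutte. On the problem of decomposing a graph into $n$ connected factors. \emph{J. London Math. Soc.} 36, 1961.
\bibitem{VH} A. Vakili and B. Hassibi. A Stieltjes transform approach for studying the steady-state behavior of random Lyapunov and Riccati recursions. \emph{IEEE Conf. Decision and Control}, 2008.
\bibitem{W} G. N. Watson. \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed. Cambridge University Press, 1944.
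\bibitem{YRS} L. Ye, S. Roy and S. Sundaram. On the complexity and approximability of optimal sensor selection for Kalman filtering. arXiv:1711.01920.
\end{thebibliography}
\end{document}
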